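# On the Largest Constant Step-Size for the Split Feasibility Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Halpern-type CQ method with a constant step-size for consistent split feasibility problems in $p$-uniformly convex and uniformly smooth Banach spaces. For operators of norm at most one, convergence is known below $\rho=(q/\kappa_q)^{p-1}$, where $\kappa_q$ is the smoothness coefficient of the dual of the domain. We prove that, for every pair of such spaces, $\rho$ is the true threshold if and only if $p=2$. We then bound the possible improvement for operators on $\ell_p$, where $\rho$ has order $\sqrt p\,2^{-p}$. If each column of the operator has at most one nonzero entry and the constraint in the domain is a box, the threshold is exactly $2$. With two nonzero entries per column, the iterates can tend to infinity at the step-size $c\rho$, for any fixed $c>\sqrt e$ and all large $p$. This determines the threshold in $\ell_p$ up to an absolute factor.

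**Keywords:** Split feasibility problem; Banach space; Step-size; Strong convergence; Counterexample

**Mathematics Subject Classification:** 47H09; 47J25; 65J15

## 1 Introduction

Throughout, $p\ge2$, $\frac1p+\frac1q=1$, and $E_1,E_2$ are nonzero real Banach spaces that are $p$-uniformly convex and uniformly smooth. Given nonempty closed convex sets $C\subset E_1$, $Q\subset E_2$ and a bounded linear operator $A:E_1\to E_2$, the *split feasibility problem* (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma:=\{x\in C:Ax\in Q\}.$$
We always assume $\Gamma\ne\emptyset$.

In Euclidean spaces, Byrne's CQ algorithm [2] solves the SFP with any constant step-size in $(0,2/\|A\|^2)$. Schöpfer et al. [3] extended it to Banach spaces by iterating the mappings
$$\Phi_\lambda x:=\Pi_CJ^*\big(Jx-\lambda A^*J(I-P_Q)Ax\big).$$
Here $J$ is the duality mapping with exponent $p$, $J^*=J^{-1}$, $\Pi_C$ is the Bregman projection and $P_Q$ is the metric projection. Strongly convergent variants were given by Wang [4] and Shehu et al. [5]. The usual restriction on the step-size is
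$$\lambda\|A\|^p<\rho:=(q/\kappa_q)^{p-1},\tag{1.1}$$
where $\kappa_q$ is the $q$-uniform smoothness coefficient of $E_1^*$.

Cholamjiak and Sunthrayuth [6] added a countable family of mappings $T_n$ and considered, for $u\in E_1$ and $u_1\in C$,
$$\begin{cases}x_n=\Phi_{\lambda_n}u_n,\\ u_{n+1}=\Pi_CJ^*\big[\alpha_nJu+(1-\alpha_n)\big(\beta_nJx_n+(1-\beta_n)JT_nx_n\big)\big].\end{cases}\tag{1.2}$$
In the spirit of López et al. [7], they keep $\lambda_n$ below
$$\left(\frac{q\|(I-P_Q)Au_n\|^p}{\kappa_q\|A^*J(I-P_Q)Au_n\|^q}\right)^{p-1}.$$
This allows every constant step-size satisfying (1.1), and for $A=I$ it reduces to (1.1). In $\ell_p$ we have $\rho\sim e\sqrt{2p}\,2^{1-p}$, which is exponentially smaller than Byrne's constant $2$.

We ask how far a constant step-size in (1.2) can exceed (1.1). Let $\Lambda(E_1,E_2)$ be the supremum of the constant step-sizes for which (1.2), with $T_n=I$, converges on all problems with $\|A\|\le1$ (Definition 2.5). We prove the following.

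1. For every pair of spaces, $\Lambda>\rho$ if $p>2$, and $\Lambda=\rho$ if $p=2$. For $p>2$, an improvement persists with the mappings $T_n$ under conditions (C2) and (C3) below (Theorems 3.1 and 3.3).
2. For $E_1=E_2=\ell_p$, box constraints $C$, and matrices with at most one nonzero entry per column, the admissible step-sizes are exactly $0<\lambda<2$ (Theorem 3.4).
3. Two nonzero entries per column destroy this exponential gain, even with $C=\ell_p$. In particular $\limsup_{p\to\infty}\Lambda(\ell_p,\ell_p)/\rho\le\sqrt e$ (Theorem 3.5).
4. For $E_1=\ell_p$, no improvement of (1.1) holds for all $E_2$ simultaneously (Theorem 3.7).

We do not determine the exact value of $\Lambda(\ell_p,\ell_p)$ for $p>2$.

To our knowledge, (1.1) was the largest known range of constant step-sizes in this setting. Longer steps are available through line searches or implicit rules [8, 9]. The relative smoothness theory of [10] does not cover our situation: for $p>2$, the function $L|x|^p-|x-1|^p$ is not convex for any $L$.

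Our convergence proofs add the residual to the Bregman distance, which is a familiar kind of potential function [11]. Constructing counterexamples from cycles, in particular symmetric ones, follows Goujaud, Dieuleveut and Taylor [12, 13].

## 2 Preliminaries

Let $E$ be $p$-uniformly convex and uniformly smooth. The duality mapping $J:E\to E^*$ is determined by $\langle Jx,x\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. It is a homeomorphism. By [14], there is a least constant $\kappa=\kappa(E)$ such that
$$\|\xi+\zeta\|^q\le\|\xi\|^q+q\langle\zeta,J^*\xi\rangle+\kappa\|\zeta\|^q,\qquad\xi,\zeta\in E^*.\tag{2.1}$$
Put $\sigma=\kappa^{1-p}$, and write $\kappa_i,\sigma_i$ for the constants of $E_i$. Thus $\kappa_q=\kappa_1$ and $\rho=\sigma_1q^{p-1}$.

The Bregman distance $D(x,y)=\frac1q\|x\|^p-\langle Jx,y\rangle+\frac1p\|y\|^p$ satisfies
$$D(x,z)=D(x,y)+D(y,z)+\langle Jx-Jy,y-z\rangle.\tag{2.2}$$
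Consequently, if $Jy=tJx+(1-t)Jx'$, then
$$D(y,z)=t\,[D(x,z)-D(x,y)]+(1-t)[D(x',z)-D(x',y)].\tag{2.3}$$
The points $P_Qy\in Q$ and $\Pi_Cx\in C$ are characterized by
$$\langle J(y-P_Qy),y'-P_Qy\rangle\le0,\qquad\langle Jx-J\Pi_Cx,z-\Pi_Cx\rangle\le0\tag{2.4}$$
for all $y'\in Q$ and $z\in C$, respectively (see [3, 6]). Hence
$$D(\Pi_Cx,z)+D(x,\Pi_Cx)\le D(x,z),\qquad z\in C.\tag{2.5}$$
We also use that, for $1<\nu\le p$, the $\ell_\nu$-sum of two $p$-uniformly convex and uniformly smooth spaces again has both properties [15].

**Lemma 2.1.** *For $x,y\in E$, we have $\frac\sigma p\|x-y\|^p\le D(x,y)\le\frac\kappa q\|Jx-Jy\|^q$.*

*Proof.* The upper bound is (2.1) with $\xi=Jy$ and $\zeta=Jx-Jy$. Young's inequality gives $\frac1p\|y\|^p\ge\langle Jx+\zeta,y\rangle-\frac1q\|Jx+\zeta\|^q$. By (2.1), it follows that $D(x,y)\ge\langle\zeta,y-x\rangle-\frac\kappa q\|\zeta\|^q$. Take $\zeta=\sigma J(y-x)$. □

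**Lemma 2.2** ([16]). *Let $W_n\ge0$ and $W_{n+1}\le(1-\alpha_n)W_n+\alpha_n\delta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $W_n\to0$.*

From now on, $\varepsilon:=q-1=1/(p-1)$ and $j(t):=|t|^\varepsilon\operatorname{sign}t$. For $E=\ell_p$, the mapping $J^*$ applies $j$ to each coordinate.

**Lemma 2.3.** *For $E=\ell_p$,*
$$\frac\kappa q=\sup_{t\in\mathbb R}\int_0^1\big(j(t)-j(t-\tau)\big)\,d\tau\tag{2.6}$$
*and $\kappa\le3$. As $p\to\infty$,*
$$\kappa=2+\varepsilon\ln(\varepsilon/2)+o(\varepsilon),\qquad(q/\kappa)^{p-1}\sim e\sqrt{2p}\;2^{1-p}.$$

*Proof.* Inequality (2.1) in $\ell_q$ is a sum of scalar inequalities. By homogeneity and symmetry, $\kappa=\sup g$, where $g(t)=|t-1|^q-|t|^q+qj(t)$. This is (2.6).

The integrand in (2.6) is nondecreasing for $t\le0$ and nonincreasing for $t\ge1$. So it suffices to consider $t\in[0,1]$, where $g(t)\le1-t+q\le3$.

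For $t\ge\sqrt\varepsilon$ this gives $g(t)\le2+\varepsilon-\sqrt\varepsilon$. For $t\le\sqrt\varepsilon$ we have, uniformly, $g(t)=1-2t+qt^\varepsilon+o(\varepsilon)$. The function $1-2t+qt^\varepsilon$ is largest when $t^{1-\varepsilon}=q\varepsilon/2$. There $t\sim\varepsilon/2$, and its value is $2+\varepsilon\ln(\varepsilon/2)+o(\varepsilon)$. This proves the expansion of $\kappa$, and the last formula follows on taking logarithms. □

In the rest of the paper, $\|A\|\le1$ and $\lambda_n\equiv\lambda>0$. We write $\Phi=\Phi_\lambda$ and $R(x)=\operatorname{dist}(Ax,Q)$. The function $R$ is convex and $1$-Lipschitz. We use the following conditions.

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C2)** $0<\beta\le\beta_n\le\bar\beta<1$.
- **(C3)** The mappings $T_n:C\to E_1$ satisfy $D(T_nx,z)\le D(x,z)$ for $x\in C$ and $z\in F(T_n)$. They converge uniformly on bounded sets to a mapping $T$ with $\widehat F(T)\subset\bigcap_nF(T_n)$. Moreover, $\Omega:=\Gamma\cap\bigcap_nF(T_n)\neq\emptyset$.

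Here $F(T)$ is the fixed point set, and $\widehat F(T)$ consists of the weak limits of sequences $v_k\in C$ with $\|v_k-Tv_k\|\to0$. The set $\Omega$ is closed and convex, because $F(T_n)=\{z\in C:D(T_nx,z)\le D(x,z)\ \forall x\in C\}$ and each of these inequalities is affine in $z$.

**Remark 2.4.** Condition (C3) follows from the hypotheses of [6, Theorem 3.1] together with $\widehat F(T)=F(T)$. Some such addition is necessary, whatever the step-size.

Take $p=2$, $E_1=E_2=Q=\mathbb R$, $A=I$, $C=[0,2]$ and $\alpha_n=1/(n+1)$. Let $T$ be the indicator function of $(1,2]$ and put $T_n=(1-\alpha_n)T$. Then $\widehat F(T_n)=F(T_n)=F(T)=\{0\}$, $|T_nx|\le|x|$, and $\sum_n\sup_C|T_{n+1}-T_n|<\infty$. However, for $u=u_1=2$, induction gives $u_{n+1}>2\alpha_n+(1-\alpha_n)^2>1$.

**Definition 2.5.** A step-size $\lambda$ is *admissible* for a class of problems if, with $T_n=I$, both sequences in (1.2) converge strongly to $\Pi_\Gamma u$ for every problem in the class, all $u\in E_1$ and $u_1\in C$, and every $\{\alpha_n\}$ satisfying (C1). We let $\Lambda(E_1,E_2)$ be the supremum of the step-sizes admissible for all problems with $\|A\|\le1$.

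For $0<t\le1$, the data $(\lambda,tA,tQ)$ and $(t^p\lambda,A,Q)$ give the same mapping $\Phi$ and the same set $\Gamma$. So, for the classes considered below, convergence at one step-size implies convergence at all smaller ones. We call this the *scaling argument*.

**Lemma 2.6.** *Let $x\in C$, $z\in\Gamma$, $r=(I-P_Q)Ax$ and $s=A(x-\Phi x)$. Then*
$$D(x,z)-D(\Phi x,z)\ge\frac{\sigma_1}p\|s\|^p+\lambda\langle Jr,r-s\rangle,\qquad R(\Phi x)\le\|r-s\|.$$

*Proof.* We have $A\Phi x-P_QAx=r-s$, which gives the second inequality. By (2.4),
$$\langle Jx-J\Phi x,\Phi x-z\rangle\ge\lambda\langle Jr,A\Phi x-Az\rangle\ge\lambda\langle Jr,r-s\rangle.$$
Now use (2.2), Lemma 2.1 and $\|s\|\le\|x-\Phi x\|$. □

The next lemma allows the Bregman distance to increase in individual steps.

**Lemma 2.7.** *Assume (C1)–(C3). Suppose that $0<c_0<c_1$ and*
$$D(\Phi x,z)+c_1R(\Phi x)^p\le D(x,z)+c_0R(x)^p,\qquad x\in C,\ z\in\Gamma.\tag{2.7}$$
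*Suppose also that either $T_n=I$ for all $n$, or*
$$c_0^{1-q}>c_1^{1-q}+(1+\beta^{1-q})(\sigma_1/p)^{1-q}.\tag{2.8}$$
*Then $x_n$ and $u_n$ converge strongly to $\hat x=\Pi_\Omega u$.*

*Proof.* Put $V=D(\cdot,\hat x)$. Define $y_n,z_n$ by
$$Jy_n=\beta_nJx_n+(1-\beta_n)JT_nx_n,\qquad Jz_n=\alpha_nJu+(1-\alpha_n)Jy_n,$$
and set
$$L_n=\beta D(x_n,y_n)+(1-\bar\beta)D(T_nx_n,y_n)+D(z_n,u_{n+1}),\qquad t_n=D(u,\hat x)-D(u,z_n).$$
By (2.3) and (2.5), we have $V(y_n)\le V(x_n)$ and
$$V(u_{n+1})\le(1-\alpha_n)\big(V(x_n)-L_n\big)+\alpha_nt_n.\tag{2.9}$$

We claim that there are $\theta\in(0,1)$ and $K>0$ with
$$c_0R(u_{n+1})^p\le\theta\big(c_1R(x_n)^p+L_n\big)+KD(z_n,y_n).\tag{2.10}$$
Hölder's inequality gives $c_0(\sum d_i)^p\le\sum k_id_i^p$ for $d_i\ge0$ whenever $\sum k_i^{1-q}\le c_0^{1-q}$. Under (2.8), apply this to
$$R(u_{n+1})\le R(x_n)+\|x_n-y_n\|+\|z_n-u_{n+1}\|+\|y_n-z_n\|$$
with weights $\theta c_1$, $\theta\beta\sigma_1/p$, $\theta\sigma_1/p$ and $K\sigma_1/p$. These weights are allowed when $\theta$ is close to $1$ and $K$ is large. Lemma 2.1 then gives (2.10).

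If $T_n=I$, then $y_n=x_n\in C$, so $D(u_{n+1},x_n)\le D(z_n,y_n)$ by (2.5). In this case use $R(u_{n+1})\le R(x_n)+\|u_{n+1}-x_n\|$ with weights $\theta c_1$ and $K\sigma_1/p$. This proves the claim.

Let $W_n=V(u_n)+c_0R(u_n)^p$. By (2.7), $V(x_n)+c_1R(x_n)^p\le W_n$, and hence $V(y_n)\le W_n$. Lemma 2.1 yields a constant $K'$ with
$$KD(z_n,y_n)\le\frac{K\kappa_1}q\,\alpha_n^q\|Ju-Jy_n\|^q\le K'\alpha_n^q(1+W_n).$$
Put $\eta_n=\frac{1-\theta}2\big(c_1R(x_n)^p+L_n\big)$. Adding (2.9) and (2.10), we obtain for large $n$
$$W_{n+1}\le(1-\alpha_n)W_n+\alpha_n\Big(t_n-\frac{\eta_n}{\alpha_n}+K'\alpha_n^{q-1}(1+W_n)\Big).\tag{2.11}$$
Since $t_n\le V(u)$, eventually $W_{n+1}\le(1-\frac{\alpha_n}2)W_n+\frac{\alpha_n}2(2V(u)+1)$. Thus $W_n$, $x_n$ and $y_n$ are bounded, and $\|z_n-y_n\|\to0$.

We finish with a standard subsequence argument (cf. [17]). Suppose that $t_n-\eta_n/\alpha_n\ge\delta>0$ along a subsequence. Along it, $\eta_n\le\alpha_nV(u)\to0$. Hence $R(x_n)$, $\|x_n-z_n\|$ and $\|x_n-Tx_n\|$ tend to zero along it.

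A further subsequence of $z_n$ therefore converges weakly to some $v\in\Omega$. Since $D(u,\cdot)$ is weakly lower semicontinuous, along this subsequence $\limsup t_n\le D(u,\hat x)-D(u,v)\le0$. This contradicts $t_n\ge\delta$.

So $\limsup(t_n-\eta_n/\alpha_n)\le0$, and Lemma 2.2 applied to (2.11) gives $W_n\to0$. The conclusion follows from Lemma 2.1. □

Our last lemma turns a periodic orbit into an unbounded one by adding a coordinate.

**Lemma 2.8.** *Let $X,Y$ be finite-dimensional, $p$-uniformly convex and uniformly smooth. Let $A:X\to Y$ be injective with $\|A\|\le1$. Let $S,U$ be linear isometries of $X,Y$, respectively, with $AS=UA$ and $U^N=I$. Suppose that $v\in X$, $r\in Y$ and $y=Av-r$ satisfy*
$$JSv=Jv-\lambda A^*Jr,\qquad\langle Jr,y\rangle>0,\qquad\langle Jr,y\rangle>\langle Jr,U^iy\rangle\quad(0<i<N).\tag{2.12}$$
*Consider $\tilde A=A\oplus1:X\oplus_p\mathbb R\to Y\oplus_p\mathbb R$, with $C$ the whole space, $u=0$ and $T_n=I$. Then there are a finitely generated cone $Q$ and a point $u_1$ for which $\|u_n\|\to\infty$ exponentially, for every sequence $\alpha_n\to0$ in $[0,1)$.*

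*Proof.* Since $A^*$ is onto, we can choose $w$ with $\lambda A^*w=JSv$. Define $r_\delta$ and $y_\delta$ by $Jr_\delta=Jr-\delta w$ and $y_\delta=Av-r_\delta$. Fix $\delta>0$ so small that the strict inequalities in (2.12) hold for $r_\delta,y_\delta$.

For $b>0$, put $r'=-(\delta/\lambda)^{q-1}b$ and $y'=b-r'$. The number $(Jr')y'$ is a negative multiple of $b^p$. Choose $b$ so that it equals $-\langle Jr_\delta,y_\delta\rangle$.

Let $Q$ be the cone generated by the vectors $(U^iy_\delta,y')$, $0\le i<N$. The functional $J(r_\delta,r')=(Jr_\delta,Jr')$ is nonpositive on $Q$ and vanishes at $(y_\delta,y')$. By (2.4), $P_Q\tilde A(v,b)=(y_\delta,y')$. Therefore
$$J\Phi(v,b)=\big(Jv-\lambda A^*Jr_\delta,\ b^{p-1}-\lambda Jr'\big)=(1+\delta)J(Sv,b).$$
Since $Q$ is a cone invariant under $U\oplus1$, the mapping $\Phi$ is positively homogeneous and commutes with $S\oplus1$. Starting from $u_1=(v,b)$, we get
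$$\|u_{n+1}\|=\big((1+\delta)(1-\alpha_n)\big)^{q-1}\|u_n\|$$
for every $n$, and the assertion follows. □

## 3 Main Results

**Theorem 3.1.** *Let $p>2$.*

*(i) Let $\mu_*$ be the unique solution in $(q,2)$ of*
$$\mu^{p-1}\big((p-1)\mu-p\big)=\sigma_2(2-\mu)^p.$$
*Then $\Lambda(E_1,E_2)\ge(\mu_*/q)^{p-1}\rho>\rho$.*

*(ii) There is $\gamma>0$, depending only on $p$, $\sigma_2$ and $\beta$, with the following property. Under (C1)–(C3), if $\|A\|\le1$ and $0<\lambda<(1+\gamma)\rho$, then both sequences in (1.2) converge strongly to $\Pi_\Omega u$.*

*Proof.* Put $B(\mu)=\mu^{p-1}((p-1)\mu-p)$. On $[q,2]$, the function $B$ increases from $0$, while $\sigma_2(2-\mu)^p$ decreases to $0$. So $\mu_*$ is well defined.

Write $\lambda=\sigma_1\mu^{p-1}$, so that $\lambda=\rho$ corresponds to $\mu=q$. By the scaling argument, we may assume $q\le\mu<2$. With $r,s$ as in Lemma 2.6,
$$\frac{\sigma_1}p\|s\|^p+\lambda\langle Jr,r-s\rangle=\sigma_1D(\mu r,s)-\frac{\sigma_1}pB(\mu)\|r\|^p,$$
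where the Bregman distance is that of $E_2$. Hence, for every $\omega\in(0,\sigma_2]$,
$$D(x,z)-D(\Phi x,z)\ge\frac{\sigma_1}p\Big(\omega\|\mu r-s\|^p-B(\mu)\|r\|^p\Big).\tag{3.1}$$

Thus, for $\mu$ near $q$, the Bregman distance can increase only when $s$ is close to $\mu r$. In that case the residual contracts. Indeed, $\|r-s\|\le(\mu-1)\|r\|+\|\mu r-s\|$, so convexity gives
$$R(\Phi x)^p\le(\mu-1)\|r\|^p+(2-\mu)^{1-p}\|\mu r-s\|^p.\tag{3.2}$$
Combining (3.1) and (3.2), we obtain (2.7) with
$$c_1=\frac{\sigma_1}p\,\omega(2-\mu)^{p-1},\qquad c_0=(\mu-1)c_1+\frac{\sigma_1}pB(\mu).$$

For (i), take $\omega=\sigma_2$. Then $c_0<c_1$ precisely when $\mu<\mu_*$, and Lemma 2.7 applies.

For (ii), observe that $\sigma_1$ cancels from (2.8). At $\mu=q$, that condition reads
$$\big((q-1)^{1-q}-1\big)\big(\omega(2-q)^{p-1}\big)^{1-q}>1+\beta^{1-q}.$$
Since $0<q-1<1$, it holds for a sufficiently small $\omega\le\sigma_2$. With this $\omega$ fixed, it remains true for $\mu$ slightly larger than $q$. Lemma 2.7 completes the proof. □

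In a concrete space, Lemma 2.6 can give more than the general formula.

**Example 3.2.** Let $p=4$ and let $E_2$ be an $L_4$-space. Then $\Lambda(E_1,E_2)\ge\frac98\rho$.

To see this, take $\lambda=\frac98\rho=\frac83\sigma_1$. The lower bound in Lemma 2.6 becomes $\frac{\sigma_1}{36}\int\big(9s^4+96r^3(r-s)\big)$. For real $r,s$,
$$\begin{aligned}9s^4+96r^3(r-s)+4r^4-4(r-s)^4&=5(s^2+1.6rs-4.15r^2)^2+r^2(4.7s^2-13.6rs+9.8875r^2)\\&\ge0.04\,r^4.\end{aligned}$$
So (2.7) holds with $c_1=4\sigma_1/36$ and $c_0=3.96\,\sigma_1/36$.

**Theorem 3.3.** *If $p=2$, then $\Lambda(E_1,E_2)=\rho=2/\kappa_1$.*

*Proof.* Inequalities (3.1) and (3.2) also hold for $p=2$ and $1<\mu<2$. Here $B(\mu)<0$, so (2.7) holds with $c_1$ as above and $c_0=(\mu-1)c_1$. Hence $\Lambda\ge\rho$.

Let $\lambda>2/\kappa_1$. There are $\xi,f\in E_1^*$ with $\|f\|=1$, and $L>0$, such that
$$\langle f,J^*(\xi+Lf)-J^*\xi\rangle>2L/\lambda.$$
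Otherwise, integration in $L$ would give (2.1) with the smaller constant $2/\lambda$.

Put $d=L/\lambda$, $v_1=J^*(\xi+\tau f)$ and $v_2=J^*(\xi+(L-\tau)f)$, where $\tau>0$ is so small that $\langle f,v_2-v_1\rangle>2d$. Fix a unit vector $y_0\in E_2$ and define
$$Ax=\langle f,x\rangle y_0,\qquad C=[v_1,v_2],\qquad Q=\{ty_0:\langle f,v_1\rangle+d\le t\le\langle f,v_2\rangle-d\}.$$
The midpoint of $C$ lies in $\Gamma$.

At $x=v_1$ and $x=v_2$, the vector $Jx-\lambda A^*J(I-P_Q)Ax$ equals $Jv_2+2\tau f$ and $Jv_1-2\tau f$, respectively. Since $\langle f,v_2-v_1\rangle>0$, continuity and (2.4) show that $\Phi\equiv v_2$ near $v_1$ and $\Phi\equiv v_1$ near $v_2$.

Take $u=u_1=v_1$ and $\alpha_n=1/(n+n_0)$. By (2.5) and Lemma 2.1, $\|u_{n+1}-x_n\|\le K\alpha_n$ with $K$ independent of $n$ and $n_0$. For large $n_0$, the sequence $x_n$ therefore alternates between $v_2$ and $v_1$. □

We now turn to $\ell_p$. A *box* is a nonempty set $\{x\in\ell_p:x_k\in I_k\text{ for all }k\}$, where the $I_k$ are closed intervals, possibly unbounded.

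**Theorem 3.4.** *Let $E_1=E_2=\ell_p$, $p\ge2$. Consider the problems in which $C$ is a box, $Q$ is any closed convex set, $\|A\|\le1$, and each column of $A$ has at most one nonzero entry. A step-size $\lambda>0$ is admissible for this class if and only if $\lambda<2$.*

*Proof.* Let $\lambda<2$ and put $\bar\theta=2(\lambda/2)^{q-1}\in(0,2)$. Use the notation of Lemma 2.6.

The function $j$ is increasing and satisfies $|j(t)-j(t')|\le2^{2-q}|t-t'|^{q-1}$. The projection $\Pi_C$ moves each coordinate to the nearest point of $I_k$, and $x_k\in I_k$. Hence, if $A_{ik}$ is the nonzero entry of column $k$, then
$$(x-\Phi x)_k=\vartheta_k\,j(A_{ik})\,r_i\quad\text{for some }\vartheta_k\in[0,\bar\theta].$$
Every row of $A$ has $\ell_q$-norm at most one. Therefore $s_i=\theta_ir_i$, where $\theta_i=\sum_k\vartheta_k|A_{ik}|^q\in[0,\bar\theta]$.

Put $c_1=2\lambda/(1-|1-\bar\theta|^p)$ and $c_0=c_1-\lambda>0$. Then
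$$c_1|1-\theta|^p-\lambda(1-\theta)\le c_0\qquad(0\le\theta\le\bar\theta),$$
because the left side is convex and the inequality holds at both endpoints. Take $\theta=\theta_i$, multiply by $|r_i|^p$ and sum. This gives
$$c_1\|r-s\|^p\le c_0\|r\|^p+\lambda\langle Jr,r-s\rangle.$$
By Lemma 2.6, inequality (2.7) holds. So $\lambda$ is admissible by Lemma 2.7.

For the converse, it suffices by scaling to treat $\lambda=2$. We use a known type of example for Halpern's iteration (cf. [18]). Take $A=I$, $C=\ell_p$, $Q=\{0\}$ and $u=u_1\ne0$. Let $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=4^{-n}$ for odd $n$. Then $Ju_n=(-1)^{n+1}\zeta_nJu$, where
$$\zeta_1=1,\qquad\zeta_{n+1}=(1-\alpha_n)\zeta_n+(-1)^n\alpha_n.$$
Thus $0\le1-\zeta_n\le2\sum_{k\text{ odd}}4^{-k}=\frac8{15}$, and $u_n\not\to0$. □

For $A=I$ and box constraints, Theorem 3.4 enlarges the range of constant step-sizes in [6] by a factor of order $2^p/\sqrt p$. The next theorem shows that only a bounded factor survives when a second entry per column is allowed.

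**Theorem 3.5.** *For every $c>\sqrt e$ there is $p_0$ with the following property. If $p\ge p_0$, $E_1=E_2=\ell_p$ and $\lambda=c\rho$, then there are*

- *a linear isometric embedding $A:\ell_p\to\ell_p$ with at most two nonzero entries per column,*
- *a finitely generated cone $Q$, and*
- *a point $u_1$,*

*such that (1.2), with $C=\ell_p$, $u=0$ and $T_n=I$, gives $\|u_n\|\to\infty$ exponentially for every sequence $\alpha_n\to0$ in $[0,1)$.*

*Proof.* We construct data satisfying (2.12). Each dual coordinate will rise slowly from $-1$ almost to $0$, jump to $\varepsilon/2$, and fall back to $-1$. Different coordinates run through this cycle at different phases. All asymptotic notation refers to $p\to\infty$ and is uniform in the indices.

**Step 1: the spaces.** Put $\eta=\sqrt\varepsilon$ and $m=\lambda^{-\varepsilon}=c^{-\varepsilon}\kappa_1/q$. By Lemma 2.3,
$$m=2+\varepsilon\ln(\varepsilon/2)-(2+2\ln c)\varepsilon+o(\varepsilon).\tag{3.3}$$
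For an integer $N$ chosen below, let $X=\ell_p^N$ with indices modulo $N$, and let $(Sx)_k=x_{k+1}$. Give $Y=X\times X$ the norm
$$\|(y',y'')\|^p=(1-\eta)\|y'\|^p+\eta\|y''\|^p,$$
and use the duality pairing with the same weights. Then $J$ acts coordinatewise. Put $Ax=(x,x)$ and $U=S\oplus S$. The operator $A$ is isometric, and $A^*(w',w'')=(1-\eta)w'+\eta w''$.

**Step 2: the cycle.** Let $\tau_1=1$, and write $\psi_k=1-\tau_k^\varepsilon$. As long as $\tau_k>\varepsilon^2$, define
$$\Delta_k=\Big(\frac{(1+\eta)(\psi_k+\varepsilon^2)}m\Big)^{p-1},\qquad\tau_{k+1}=\tau_k-\Delta_k.$$
For these indices, $0\le\psi_k\le2\varepsilon\ln(1/\varepsilon)=o(1)$. Hence, for large $p$,
$$(\varepsilon^2/m)^{p-1}\le\Delta_k\le2^{1-p}\le\varepsilon^2/2.$$
So there is a first index, which we call $N-1$, with $\tau_{N-1}\le\varepsilon^2$. It satisfies $\tau_{N-1}>\varepsilon^2/2$, and thus $\psi_{N-1}=o(1)$. Put $\Delta_{N-1}=\tau_{N-1}+\varepsilon/2$. Define
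$$\xi_0=\varepsilon/2,\qquad a_0=1+\varepsilon/2,\qquad b_0=0,$$
$$\xi_k=-\tau_k,\qquad a_k=(1-\eta)(\psi_k/m)^{p-1},\qquad b_k=a_k+\Delta_k\qquad(0<k<N).$$
Then $\xi_{k+1}=\xi_k-a_k+b_k$ for all $k$ modulo $N$. In particular, $\sum a_k=\sum b_k$. Also $a_k\le2^{1-p}$ for $k\neq0$ and large $p$.

Define $v\in X$ and $r=(r',r'')\in Y$ by
$$v_k=j(\xi_k),\qquad r'_k=m\Big(\frac{a_k}{1-\eta}\Big)^\varepsilon,\qquad r''_k=-m\Big(\frac{b_k}\eta\Big)^\varepsilon.$$
Since $\lambda m^{p-1}=1$, we have $\lambda A^*Jr=(a_k-b_k)_k$. This proves the equation in (2.12).

**Step 3: the nontrivial shifts.** Let $y=(y',y'')=Av-r$. Because $\sum a_k=\sum b_k$,
$$H_i:=\lambda\langle Jr,U^iy\rangle=\sum_ka_k(y'_{k+i}+1)-\sum_kb_k(y''_{k+i}+1).\tag{3.4}$$
For $k\ne0$ we have $v_k+1=\psi_k=r'_k$, so $y'_k+1=0$. For $k=0$, (3.3) gives
$$g:=y'_0+1=1+(\varepsilon/2)^\varepsilon-m\Big(\frac{1+\varepsilon/2}{1-\eta}\Big)^\varepsilon=(2+2\ln c)\varepsilon+o(\varepsilon).$$
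Moreover, $y''_k+1\ge v_k+1\ge0$ for every $k$. Consequently,
$$H_i\le a_{-i}\,g\le2^{1-p}g=o(\varepsilon)\qquad(0<i<N).\tag{3.5}$$

**Step 4: the zero shift.** By (3.4),
$$H_0=(1+\varepsilon/2)g-\sum_{k=1}^{N-1}b_k\big(\psi_k+m(b_k/\eta)^\varepsilon\big).$$
For $1\le k\le N-2$ we have $a_k\le(1+\eta)^{1-p}\Delta_k$. Since $(1+\eta)^{1-p}\to0$ and $\eta^{-\varepsilon}\to1$, it follows that
$$b_k=(1+o(1))\Delta_k,\qquad m(b_k/\eta)^\varepsilon=(1+o(1))(\psi_k+\varepsilon^2).$$
On $[\tau_{k+1},\tau_k]$ we have $1-\tau^\varepsilon\ge\psi_k$. So these indices contribute at most
$$(1+o(1))\sum_{k=1}^{N-2}\Delta_k(2\psi_k+\varepsilon^2)\le(1+o(1))\Big(2\int_0^1(1-\tau^\varepsilon)\,d\tau+\varepsilon^2\Big)=2\varepsilon+o(\varepsilon)$$
to the sum. For $k=N-1$ we have $b_k=\varepsilon/2+o(\varepsilon)$ and $\psi_k+m(b_k/\eta)^\varepsilon=2+o(1)$. This index contributes $\varepsilon+o(\varepsilon)$. Hence
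$$H_0\ge(2\ln c-1)\varepsilon+o(\varepsilon).\tag{3.6}$$

Since $2\ln c>1$, estimates (3.5) and (3.6) give the strict inequalities in (2.12) for large $p$. So Lemma 2.8 applies.

A diagonal rescaling identifies $Y\oplus_p\mathbb R$ with $\ell_p^{2N+1}$. Under it, $\tilde A$ becomes an isometric matrix with at most two nonzero entries per column. Extend this matrix by the identity on infinitely many further coordinates, and extend $Q$ and $u_1$ by zeros. □

**Remark 3.6.** The case $\alpha_n=0$ of Theorem 3.5 is the unanchored iteration of [3] with a constant step-size.

The theorem also shows that, for large $p$, the box in Theorem 3.4 cannot be replaced by a subspace, even for the identity operator. Indeed, an isometric embedding satisfies $A^*JA=J$. By (2.4), the points $Au_n$ are then the iterates for the problem with operator $I$, constraint set $A(\ell_p)$ and the same $Q$.

Finally, the gain in Theorem 3.1 must depend on $E_2$.

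**Theorem 3.7.** *Let $E_1=\ell_p$, $p\ge2$, and $\lambda>\rho$. There are a finite-dimensional $p$-uniformly convex and uniformly smooth space $E_2$, an operator $A$ with $\|A\|\le1$, a finitely generated cone $Q$ and a point $u_1$ for which the divergence conclusion of Theorem 3.5 holds.*

*Proof.* Put $m=\lambda^{1-q}<\kappa_1/q$. By (2.6), there is $t$ with $\int_0^1(j(t)-j(t-\tau))\,d\tau>m$. Let $X=\ell_p^N$ with the cyclic shift $S$, and put $v_k=j(t-1+k/N)$ for $1\le k\le N$. Then
$$h:=Jv-JSv=(0,\dots,0,1)-\tfrac1N(1,\dots,1).$$
Since $v_N$ is the unique largest coordinate of $v$, we have $\langle h,v\rangle>\langle h,S^iv\rangle$ for $0<i<N$.

As $N\to\infty$, the number $\langle h,v\rangle$ tends to the above integral, and $\|h\|\to1$. We can therefore fix $N$ and $\gamma\in(0,1)$ with $\langle h,v\rangle>m\gamma^{-q}\|h\|^q$. Define $M>0$ by $\lambda\gamma M^{p-1}=\|h\|$. Then the last inequality reads $\langle h,v\rangle>\lambda M^p$.

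For $\nu\in(1,2)$ with conjugate exponent $\nu'$, let $Y=X\oplus_\nu\mathbb R$, $Ax=(x,0)$ and $U=S\oplus1$. With $\hat h=h/\|h\|$, put
$$w=\big(\gamma\hat h,\ (1-\gamma^{\nu'})^{1/\nu'}\big)\in Y^*,\qquad\hat r=\big(\gamma^{\nu'-1}J^*\hat h,\ (1-\gamma^{\nu'})^{1/\nu}\big)\in Y.$$
These vectors satisfy $\|w\|=\|\hat r\|=\langle w,\hat r\rangle=1$. So $r=M\hat r$ has $Jr=M^{p-1}w$ and $\lambda A^*Jr=h$. For $y=Av-r$,
$$\lambda\langle Jr,U^iy\rangle=\langle h,S^iv\rangle-\lambda M^p\langle w,U^i\hat r\rangle,\qquad1-2\gamma^{\nu'}\le\langle w,U^i\hat r\rangle\le1.$$
As $\nu\downarrow1$, we have $\gamma^{\nu'}\to0$. Hence (2.12) holds for $\nu$ close to $1$. Apply Lemma 2.8 with $E_2=Y\oplus_p\mathbb R$, and extend $\tilde A$ from $\ell_p^{N+1}$ to $\ell_p$ by zero. □

We conclude with the order of the threshold in $\ell_p$.

**Corollary 3.8.** *Let $\rho_p$ be the constant in (1.1) for $E_1=\ell_p$. There is an absolute constant $K$ such that*
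$$\rho_p<\Lambda(\ell_p,\ell_p)\le K\rho_p\qquad\text{for all }p>2.$$
*Moreover, as $p\to\infty$,*
$$(e-o(1))\sqrt{2p}\;2^{1-p}\le\Lambda(\ell_p,\ell_p)\le(e^{3/2}+o(1))\sqrt{2p}\;2^{1-p}.$$

*Proof.* Theorems 3.1 and 3.5 and Lemma 2.3 give both lower bounds, and both upper bounds for large $p$. For $p$ in a bounded range, use $\Lambda(\ell_p,\ell_p)\le2$ from Theorem 3.4 and $\rho_p\ge3^{1-p}$ from Lemma 2.3. □

## References

[1] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8, 221–239 (1994).

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18, 441–453 (2002).

[3] F. Schöpfer, T. Schuster and A. K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl. 24, 055008 (2008).

[4] F. Wang, A new algorithm for solving the multiple-sets split feasibility problem in Banach spaces, Numer. Funct. Anal. Optim. 35, 99–110 (2014).

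[5] Y. Shehu, F. U. Ogbuisi and O. S. Iyiola, Convergence analysis of an iterative algorithm for fixed point problems and split feasibility problems in certain Banach spaces, Optimization 65, 299–323 (2016).

[6] P. Cholamjiak and P. Sunthrayuth, On solving the split feasibility problem and the fixed point problem in Banach spaces, Thai J. Math., Special Issue (ACFPTO2018), 234–251 (2018).

[7] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28, 085004 (2012).

[8] D. A. Lorenz, F. Schöpfer and S. Wenger, The linearized Bregman method via split feasibility problems: analysis and generalizations, arXiv:1309.2094 (2013).

[9] F. Kunstner, R. D'Orazio, V. S. Portella and A. Taylor, Mirror Polyak and a primal-dual lifting, arXiv:2608.17252 (2026).

[10] H. H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42, 330–348 (2017).

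[11] N. Bansal and A. Gupta, Potential-function proofs for gradient methods, Theory Comput. 15, 1–32 (2019).

[12] B. Goujaud, A. Dieuleveut and A. Taylor, Counter-examples in first-order optimization: a constructive approach, arXiv:2303.10503 (2023).

[13] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

[14] H. K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16, 1127–1138 (1991).

[15] T. Figiel, On the moduli of convexity and smoothness, Studia Math. 56, 121–155 (1976).

[16] H. K. Xu, Another control condition in an iterative method for nonexpansive mappings, Bull. Austral. Math. Soc. 65, 109–113 (2002).

[17] S. Saejung and P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75, 742–750 (2012).

[18] T. Suzuki, Reich's problem concerning Halpern's convergence, Arch. Math. 92, 602–613 (2009).
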